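# Generalized Similarity U: A Short Proof That It Characterizes Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** The generalized similarity U (GSU) of Wei and Lu tests the association of two random objects. Its main guarantee is that, for strongly positive definite similarities, the population value is zero exactly under independence. The standard proof embeds measures in a tensor product of reproducing kernel Hilbert spaces.

**Results:** We prove the theorem in three short steps, with no embedding. Expanding one similarity in eigenfunctions turns the population value into a single series. Its terms cannot cancel, because a real quadratic form with no nontrivial zero keeps one sign. The proof needs only the second moments assumed by Wei and Lu. It uses no continuity, no boundedness, and no positive definiteness of similarity matrices.

## 1 Introduction

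Genotypes, images and graphs are often easier to compare than to model. Association between such objects can be tested by asking whether pairs with similar predictors also have similar responses. Wei and Lu (2018) built GSU on this idea. Its population value $\mu_U$ is the Hilbert–Schmidt independence criterion when the similarities are positive definite (Gretton et al., 2005), and it is closely related to distance covariance (Székely et al., 2007; Sejdinovic et al., 2013). Their main theorem (Theorem 2) states that, for strongly positive definite similarities, $\mu_U=0$ if and only if predictor and response are independent.

The usual strategy, which Wei and Lu follow, is that of Lyons (2013, Proposition 3.7 and Lemma 3.8). One writes $\mu_U$ as the squared norm of a vector-valued integral in a tensor product of Hilbert spaces, and then removes the two factors in turn. The shortest version we know is that of Gretton (2015), for a class of bounded continuous kernels. Szabó and Sriperumbudur (2018) treat bounded characteristic kernels, and Diz-Castro et al. (2026, Proposition 2) allow Pettis integrable feature maps.

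Eigenfunction expansions have also been used. Bergsma (2006) studied the absolute difference kernel on the real line. He proved that the resulting coefficient characterizes independence, and decomposed it into a double series of squared correlations. Wang et al. (2023) obtained this series for general kernels from Mercer's theorem. They use it for interpretation, and refer to Lyons for the characterization.

In this paper, we show that a one-sided form of that series, combined with an elementary sign argument, proves the full theorem. Section 2 states the results, numbered as in Wei and Lu (2018). Section 3 gives examples, and Section 4 compares the proof with earlier ones. The complete proof is in Appendix A. Appendix B derives the null distribution from the same expansion by a classical argument.

## 2 Generalized Similarity U

### 2.1 General Setting

Let $G$ and $Y$ be random elements of measurable spaces $\Psi_G$ and $\Psi_Y$, with laws $P_G$ and $P_Y$. Wei and Lu work in metric spaces, but we will not need the metrics. Let $(G_i,Y_i)$, $i\ge1$, be independent copies of $(G,Y)$.

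A *kernel* is a real, symmetric, jointly measurable function of two variables. The similarities are kernels $f$ on $\Psi_G$ and $h$ on $\Psi_Y$. Throughout, they satisfy the standing assumption of Wei and Lu (2018, Section 2.2),

$$E f^2(G_1,G_2)<\infty,\qquad E h^2(Y_1,Y_2)<\infty. \tag{1}$$

The centered response similarity is

$$\tilde h(y_1,y_2)=h(y_1,y_2)-Eh(y_1,Y)-Eh(Y,y_2)+Eh(Y_1,Y_2),$$

and $\tilde f$ is defined likewise. Both are square integrable and integrate to zero in each variable.

### 2.2 Weighted U Statistic

The statistic and its population value are

$$U=\frac1{n(n-1)}\sum_{i\ne j}\tilde f(G_i,G_j)\tilde h(Y_i,Y_j),\qquad \mu_U=E\big[\tilde f(G_1,G_2)\tilde h(Y_1,Y_2)\big].$$

We use one textbook result from analysis (Reed and Simon, 1980, Theorems VI.16, VI.22 and VI.23).

**Eigenfunction expansion.** *Let $P$ be a probability measure and let $k\in L^2(P\otimes P)$ be a kernel. There is an at most countable orthonormal family $\{\phi_s\}$ in $L^2(P)$, together with nonzero real numbers $\lambda_s$, such that $\int k(\cdot,y)\phi_s(y)\,dP(y)=\lambda_s\phi_s$ and $k(y_1,y_2)=\sum_s\lambda_s\phi_s(y_1)\phi_s(y_2)$ in $L^2(P\otimes P)$.*

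No separability is required, since a jointly measurable kernel involves only a countably generated $\sigma$-field. Taking $k=\tilde h$ gives

$$\tilde h(Y_1,Y_2)=\sum_s\lambda_s\phi_s(Y_1)\phi_s(Y_2)\quad\text{in mean square},\qquad \lambda_s\neq0,\qquad E\phi_s(Y)=0. \tag{2}$$

The last equality follows by integrating the eigenvalue equation.

### 2.3 Strongly Positive Definite Similarity

**Definition 1** (Wei and Lu): *A kernel $h$ is strongly positive definite if it has the following two properties.*

1. *Every finite matrix $(h(y_i,y_j))$ is positive semidefinite.*
2. *For every finite positive measure $\nu$ and every $\nu$-integrable $q$, the equality $\iint h(x,y)q(x)q(y)\,d\nu(x)\,d\nu(y)=0$ forces $q=0$ $\nu$-a.e.*

Write $L_0^2(P)$ for the real square integrable functions of mean zero, identified when they agree a.e. On $L^2_0(P_G)$ and $L^2_0(P_Y)$, define the quadratic forms

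$$Q_f(q)=E\big[\tilde f(G_1,G_2)q(G_1)q(G_2)\big],\qquad Q_h(p)=E\big[\tilde h(Y_1,Y_2)p(Y_1)p(Y_2)\big].$$

They are finite by the Cauchy–Schwarz inequality, and $Q_h(\phi_s)=\lambda_s$. Removing the tildes does not change them, because each centering term omits a variable in which $q$ or $p$ integrates to zero. So if $f$ and $h$ are strongly positive definite, property 2 with $\nu=P_G$ and $\nu=P_Y$ gives

$$Q_f(q)=0\ \Rightarrow\ q=0,\qquad\qquad Q_h(p)=0\ \Rightarrow\ p=0. \tag{3}$$

This is all that we use of Definition 1.

**Theorem 2**: *Let $f$ and $h$ be kernels satisfying (1). If both are strongly positive definite, or more generally if (3) holds, then $\mu_U=0$ if and only if $G$ and $Y$ are independent.*

Appendix A proves this by showing that $\mu_U=\sum_sQ_h(\phi_s)Q_f(q_s)$, where $q_s(G)=E[\phi_s(Y)\mid G]$, and that the terms cannot cancel.

### 2.4 Asymptotic Test

For the null distribution we also expand the predictor similarity, as $\tilde f(g_1,g_2)=\sum_t\eta_t\varphi_t(g_1)\varphi_t(g_2)$.

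**Theorem 3**: *Let $f$ and $h$ be kernels satisfying (1), and let $G$ and $Y$ be independent. Then*

$$nU\xrightarrow{D}\sum_t\eta_t\sum_s\lambda_s(\chi^2_{st}-1),$$

*where the $\chi^2_{st}$ are independent chi-square variables with one degree of freedom, and the series converges in mean square.*

Wei and Lu obtain this from a Donsker theorem, assuming also $Eh(Y,Y)<\infty$ and $Ef(G,G)<\infty$. The proof in Appendix B needs neither the Donsker theorem nor these conditions. It is the classical truncation argument for degenerate U statistics (Serfling, 1980, Section 5.5.2), and we claim no novelty for it.

## 3 Similarity Measurement

Three examples show the range of Theorem 2.

**Example 1 (Laplacian similarity).** For sequencing studies, Wei and Lu recommend $h(y,y')=\exp(-\sum_l\omega_l|y_l-y'_l|)$ on $\mathbb R^L$. If all $\omega_l>0$, then $h(y,y')=Ee^{i\langle T,y-y'\rangle}$, where $T$ has independent Cauchy coordinates with scales $\omega_l$. Thus $h$ is positive definite, and the double integral in Definition 1 equals

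$$E\Big|\int e^{i\langle T,y\rangle}q(y)\,d\nu(y)\Big|^2.$$

Since $T$ has a positive density, uniqueness of Fourier transforms gives property 2. The same standard argument, with $T$ normal, applies to Gaussian kernels.

**Example 2 (unbounded similarity).** On the positive integers, let $P(Y=i)=ci^{-4/3}$ and $h(i,j)=i^{2/3}1_{\{i=j\}}$. This kernel is strongly positive definite, and

$$Eh^2(Y_1,Y_2)=c^2\sum_i i^{-4/3}<\infty,\qquad E\sqrt{h(Y,Y)}=c\sum_i i^{-1}=\infty.$$

So $h$ meets the hypotheses of Wei and Lu, but its feature map is not Bochner integrable. An embedding proof must justify a weaker integral here, whereas Appendix A applies unchanged.

**Example 3 (inverse distance).** Let $Y$ have a bounded density on $\mathbb R^L$, $L\ge3$, and put $h(y,y')=\|y-y'\|^{-1}$ for $y\neq y'$. Then $h$ satisfies (1). It also satisfies (3), by Example 1, Fubini's theorem and the formula

$$r^{-1}=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-tr^2}\,dt.$$

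However, no real diagonal values make $h$ positive definite. Otherwise $h\le M$ on pairs from the set $\{y:h(y,y)\le M\}$. For some integer $M$ this set is uncountable, so it contains arbitrarily close distinct points, a contradiction. Theorem 2 therefore covers a similarity that is not a reproducing kernel.

## 4 Discussion

Starting from the definition of $\mu_U$, the embedding proof has five parts:

1. It constructs two reproducing kernel Hilbert spaces and their tensor product.
2. It shows that the feature maps and their product can be integrated.
3. It identifies $\mu_U$ with a squared norm.
4. It converts strong positive definiteness into injectivity of the embeddings.
5. It applies injectivity to two families of auxiliary signed measures.

The short argument of Gretton (2015) is part 5, with the embedding theory taken as known. Appendix A replaces parts 1–4 by one termwise integration and a remark about quadratic polynomials. From part 5 it keeps Lyons's idea of using the two hypotheses one after the other. Every integral in it is scalar.

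Beyond basic probability, the only imported result is the expansion (2). This concerns one kernel under one marginal law, so it contains no information about dependence. Wei and Lu already need it to state their null distribution. The embedding theory can therefore be removed from their development without adding any tool in its place.

Expanding $Q_f$ in our series recovers the double series of Bergsma (2006) and Wang et al. (2023), and we do not claim the identity as new. Its factors $Q_f(q_s)$ measure conditional mean dependence, in the spirit of Shao and Zhang (2014). Edelmann and Goeman (2022) give a related regression view. Our contribution is the observation that one expansion and condition (3) already suffice. In particular, one need not pass from positive semidefinite matrices to nonnegative eigenvalues, which would require Mercer's theorem or an approximation argument. It is enough that the terms share a sign, and this follows from the familiar fact that an anisotropic real quadratic form is definite.

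## References

Bergsma, W. P. (2006). A new correlation coefficient, its orthogonal decomposition and associated tests of independence. arXiv:math/0604627.

Diz-Castro, D., Febrero-Bande, M., and González-Manteiga, W. (2026). Kernel-based independence and mean independence tests for weakly dependent data. arXiv:2604.28104.

Edelmann, D. and Goeman, J. (2022). A regression perspective on generalized distance covariance and the Hilbert–Schmidt independence criterion. *Statistical Science* **37**, 562–579.

Gretton, A. (2015). A simpler condition for consistency of a kernel independence test. arXiv:1501.06103.

Gretton, A., Bousquet, O., Smola, A., and Schölkopf, B. (2005). Measuring statistical dependence with Hilbert–Schmidt norms. In *Algorithmic Learning Theory*, 63–77. Springer.

Lyons, R. (2013). Distance covariance in metric spaces. *Annals of Probability* **41**, 3284–3305.

Reed, M. and Simon, B. (1980). *Methods of Modern Mathematical Physics I: Functional Analysis*, revised edition. Academic Press.

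Sejdinovic, D., Sriperumbudur, B., Gretton, A., and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Annals of Statistics* **41**, 2263–2291.

Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics*. Wiley.

Shao, X. and Zhang, J. (2014). Martingale difference correlation and its use in high-dimensional variable screening. *Journal of the American Statistical Association* **109**, 1302–1318.

Szabó, Z. and Sriperumbudur, B. K. (2018). Characteristic and universal tensor product kernels. *Journal of Machine Learning Research* **18**. arXiv:1708.08157.

Székely, G. J., Rizzo, M. L., and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Annals of Statistics* **35**, 2769–2794.

Wang, A., Yan, H., and Du, J. (2023). Interpretation and visualization of distance covariance through additive decomposition of correlations formula. arXiv:2305.14767.

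Wei, C. and Lu, Q. (2018). Generalized similarity U: A non-parametric test of association based on similarity. arXiv:1801.01220.

## Appendix A: Proof of Theorem 2

**Step 1: a series for $\mu_U$.** Define $q_s\in L_0^2(P_G)$ by $q_s(G)=E[\phi_s(Y)\mid G]$. The pairs $(G_1,Y_1)$ and $(G_2,Y_2)$ are independent, so

$$E[\phi_s(Y_1)\phi_s(Y_2)\mid G_1,G_2]=q_s(G_1)q_s(G_2).$$

Since $\tilde f(G_1,G_2)$ is square integrable, we may multiply (2) by it and take expectations term by term:

$$\mu_U=\sum_s\lambda_sE\big[\tilde f(G_1,G_2)\phi_s(Y_1)\phi_s(Y_2)\big]=\sum_sQ_h(\phi_s)\,Q_f(q_s). \tag{4}$$

If $G$ and $Y$ are independent, then every $q_s$ is zero, and so $\mu_U=0$. For the converse, assume $\mu_U=0$.

**Step 2: the terms cannot cancel.** A real quadratic form $Q$ that vanishes only at $0$ keeps one sign. Indeed, if $Q(u)>0>Q(v)$, the polynomial $t\mapsto Q(u+tv)$ has a real root $t$. Then $u=-tv$, so $Q(u)=t^2Q(v)\le0$, a contradiction.

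By (3), this applies to both $Q_f$ and $Q_h$. Hence no two terms of (4) have opposite signs, and every term is zero. Since $Q_h(\phi_s)=\lambda_s\ne0$, we get $Q_f(q_s)=0$. By (3), $q_s=0$ for all $s$.

**Step 3: independence.** Fix a measurable set $A\subset\Psi_G$, and define $p\in L_0^2(P_Y)$ by $p(Y)=P(G\in A\mid Y)-P(G\in A)$. For every $s$,

$$E[p(Y)\phi_s(Y)]=E[1_A(G)\phi_s(Y)]=E[1_A(G)q_s(G)]=0.$$

By (2), $Q_h(p)=\sum_s\lambda_s\{E[p(Y)\phi_s(Y)]\}^2=0$, and by (3), $p=0$. Thus $P(G\in A\mid Y)=P(G\in A)$ a.s. for every $A$, so $G$ and $Y$ are independent. ∎

*Remark (not needed for the theorem).* Property 1 of Definition 1 serves only to make $\mu_U$ positive, rather than negative, under dependence. Suppose $G$ and $Y$ are dependent. Then some set $B$ has $0<P_Y(B)<1$. For large $M$, both $B$ and its complement meet $\{y:h(y,y)\le M\}$ in sets of positive probability. Let $p\neq0$ be a mean-zero combination of the indicators of these two sets. Property 1 gives

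$$0\le E\sum_{i,j\le n}h(Y_i,Y_j)p(Y_i)p(Y_j)\le nM\,Ep^2(Y)+n(n-1)Q_h(p).$$

Letting $n\to\infty$ and using (3) gives $Q_h(p)>0$. So the sign of $Q_h$ is positive, and likewise that of $Q_f$. Now (4) and Theorem 2 give $\mu_U>0$.

## Appendix B: Proof of Theorem 3

Put $Z_i=(G_i,Y_i)$ and $k(Z_1,Z_2)=\tilde f(G_1,G_2)\tilde h(Y_1,Y_2)$. For a kernel $r$, write

$$T_n(r)=\frac1{n-1}\sum_{i\ne j}r(Z_i,Z_j),\qquad \|r\|^2=Er^2(Z_1,Z_2),$$

so that $nU=T_n(k)$.

Since $G$ and $Y$ are independent, the functions $\psi_{st}(g,y)=\varphi_t(g)\phi_s(y)$ are orthonormal and have mean zero. For the same reason, the product of the two truncated expansions,

$$k_m(z_1,z_2)=\sum_{s,t\le m}\eta_t\lambda_s\psi_{st}(z_1)\psi_{st}(z_2),$$

satisfies $\|k-k_m\|\to0$. The kernel $k-k_m$ integrates to zero in each variable, so its values at distinct unordered pairs of observations are uncorrelated. Therefore, for $n\ge2$,

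$$E\{nU-T_n(k_m)\}^2=\frac{2n}{n-1}\|k-k_m\|^2\le4\|k-k_m\|^2. \tag{5}$$

For fixed $m$,

$$T_n(k_m)=\frac n{n-1}\sum_{s,t\le m}\eta_t\lambda_s\Big\{\Big(\frac1{\sqrt n}\sum_i\psi_{st}(Z_i)\Big)^2-\frac1n\sum_i\psi_{st}^2(Z_i)\Big\}.$$

By the multivariate central limit theorem and the law of large numbers, this converges in distribution to $W_m=\sum_{s,t\le m}\eta_t\lambda_s(\chi^2_{st}-1)$. The summands are orthogonal and $\sum_{s,t}\eta_t^2\lambda_s^2=\|k\|^2<\infty$. Hence $W_m$ converges in mean square to the series $W$ of the theorem, whose sum does not depend on the order of summation.

For every bounded 1-Lipschitz function $b$, (5) now gives

$$\limsup_{n\to\infty}|Eb(nU)-Eb(W)|\le2\|k-k_m\|+E|W_m-W|.$$

Letting $m\to\infty$ completes the proof. ∎
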